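# Importance Weighted Variational Inference with a Slowly Growing Number of Importance Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance Weighted Variational Inference fits a latent variable model to $n$ observations by maximizing the expected logarithm of a $k$-sample estimate of the likelihood. Chérief-Abdellatif, Douc, Doucet and Marival proved that the resulting estimator is asymptotically normal and efficient when the weights have more than two moments and $k$ grows faster than a power of $n$ between $\sqrt n$ and $n$. We extend their theorem to every sequence $k\to\infty$. The estimator is asymptotically normal about a pseudo-true value, with the covariance of maximum likelihood, under conditions that allow weights with no moment of order greater than one. In a well-specified model, a correction that does not use the data again makes it efficient, however slowly $k$ grows. Under second-moment conditions we also obtain the joint limit law of the model and variational parameters at every rate. Under higher-moment conditions, extrapolation gives efficiency in misspecified models with $k$ equal to any positive power of $n$.

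## 1. Introduction

A latent variable model is given by a joint density $p_\theta(x,z)$ in which only $x$ is observed. Its likelihood $p_\theta(x)=\int p_\theta(x,z)\,dz$ can seldom be evaluated. Importance Weighted Variational Inference (IWVI), due to Burda et al. (2016), replaces the log-likelihood by a lower bound built from $k$ importance samples. Since the cost of the method increases with $k$, one wants to know how small $k$ can be without loss of statistical accuracy.

### 1.1. Importance Weighted Variational Inference

Given proposals $q_\phi(\cdot|x)$, the IWVI estimator $\tilde\xi_n^k=(\tilde\theta_n^k,\tilde\phi_n^k)$ maximizes
$$
\sum_{i=1}^n \mathsf E\Big[\log\Big(\frac1k\sum_{j=1}^k\frac{p_\theta(x_i,z_j)}{q_\phi(z_j|x_i)}\Big)\Big],\qquad z_j\overset{\rm iid}{\sim}q_\phi(\cdot|x_i). \tag{1}
$$
Its large-sample theory was initiated by Chérief-Abdellatif, Douc, Doucet and Marival (2025), hereafter CDDM. They show that both parameters are consistent as $n\wedge k\to\infty$. Their main result, Theorem 3, gives $\tilde\theta_n^{k_n}$ the limit law of the maximum likelihood estimator (MLE) when
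$$
k_n/n^{\delta/2}\to\infty,\qquad \delta=\alpha/(\alpha-1)\in(1,2). \tag{2}
$$
Here $\alpha>2$ is the number of moments of the gradient of the log-weight. The theorem also requires a reparameterizable proposal, convergence of $\tilde\phi_n^k$, and weights with $2\delta$ moments. It gives no limit law when $k_n=O(\sqrt n)$, and none for $\tilde\phi_n^k$.

For a fixed observation, the gradient of (1) is studied by Rainforth et al. (2018) and Daudel and Roueff (2024). The closely related bias of self-normalized importance sampling is studied by Deligiannidis et al. (2026). We need bounds of this kind that are uniform in $k$ and in the parameters, and integrable over the observations.

### 1.2. Simulated likelihood and indirect inference

Maximum simulated likelihood with independent draws has a bias of order $1/k$, which dominates when $k\ll\sqrt n$ (Lee, 1995). Kristensen and Salanié (2017) remove the leading bias of such estimators and study Newton–Raphson refinements. Nowozin (2018) applies the jackknife to the objective (1). For the ordinary variational objective, Westling and McCormick (2019) prove asymptotic normality about a pseudo-true value. The covariance there differs in general from that of the MLE.

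Our correction is the score-matching form of indirect inference of Gallant and Tauchen (1996), applied to (1). The principle that a good approximation of the score gives nearly efficient moment conditions appears in McFadden (1989) and Gallant and Long (1997). The closest recent work is Balke, Bonhomme and Lamadon (2026), who use indirect inference to make the ordinary variational estimator consistent and asymptotically normal. We claim no novelty for these devices. Our contribution is the limit theory for IWVI in the joint limit, with a learned proposal and no relation between $k$ and $n$.

### 1.3. Outline and contributions

- Section 2.1 proves asymptotic normality of $\tilde\theta_n^{k_n}$ for every $k_n\to\infty$ and gives a necessary and sufficient condition for efficiency. It needs no reparameterization, no convergence of $\tilde\phi_n^k$, and no moment of the weights of order greater than one. Theorem 3 of CDDM is a special case.
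- Section 2.2 gives the joint limit law of $(\tilde\theta_n^{k_n},\tilde\phi_n^{k_n})$ for every $k_n\to\infty$.
- Section 3 removes the bias. In a well-specified model, a deterministic function of $\tilde\xi_n^{k_n}$ is efficient as soon as $k_n\to\infty$. In a smooth misspecified model, a linear combination of $m$ IWVI estimators is efficient when $k_n/n^{1/(2m)}\to\infty$.
- Section 4 treats the model simulated by CDDM, which does not satisfy their assumptions but does satisfy ours.

Proofs are in the appendices. Like CDDM, we treat expectations over simulated variables as exact and do not study the error of the stochastic optimizer.

### 1.4. Notations and background

The observations are i.i.d. with law $\mathbb P_\star$ and expectation $\mathbb E_\star$. We write $\mathbb P_n$ for the empirical mean and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb E_\star)$. The parameter $\xi=(\theta,\phi)$ lies in a compact set $\Xi=\Theta\times\Phi\subset\mathbb R^d$, and $\ell_\theta=\log p_\theta$.

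Given $(x,\xi)$, the sampler draws i.i.d. variables $\epsilon_j$ from a positive density $\nu_\phi(\cdot|x)$ with respect to a $\sigma$-finite measure $\mu$. Their weights are $p_\theta(x)r_\xi(x,\epsilon_j)$, where $r>0$ and $\mathsf Er=1$. The symbols $\mathsf E$, $\mathsf P$ and $\|\cdot\|_p$ refer to these draws. This covers the direct form $\epsilon=z$, $r=p_\theta(z|x)/q_\phi(z|x)$, including discrete $z$. It also covers the reparameterized form, in which $\nu$ does not depend on $\phi$.

For a function $f$ of $\epsilon$, put
$$
f_j=f(\epsilon_j),\qquad \bar f=\frac1k\sum_{j\le k}f_j,\qquad \hat f=\overline{rf}\big/\bar r .
$$
The objective (1) is $n\mathbb P_n(\ell_\theta+G_k(\xi))$, where $G_k=\mathsf E\log\bar r$ is assumed finite. Let
$$
s=\nabla_\xi\log r,\qquad h=\nabla_\xi^2r/r,\qquad t=\nabla_\xi\log\nu_\phi,\qquad g=1+|s|^2+|h|+|t|^2,
$$
and let $s^\theta$ be the $\theta$-block of $s$. We measure the difficulty of the sampling problem through
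$$
\kappa=\min\{j\in\mathbb N_*:\mathsf E[r\wedge j]\ge\tfrac12\},\qquad M(f)=\mathsf E\max_{j\le\kappa}|f_j|,\qquad N(f)=\mathsf E[r|f|]+M(f).
$$
The integer $\kappa$ is always finite. It is a version of the sample size required by importance sampling (Chatterjee and Diaconis, 2018). The inequalities $r\wedge j\ge r-r^2/(4j)$ and $\mathsf E[r1_{r>j}]\le \mathsf E[r\log^+r]/\log j$ give
$$
\kappa\le\|r\|_2^2,\qquad \kappa\le1+\exp\big(2\mathsf E[r\log^+r]\big). \tag{3}
$$
Throughout, $k\ge2$, suprema and maximizers are assumed measurable, and $C$ is a constant independent of $(n,k,x,\xi)$.

## 2. Asymptotic normality

### 2.1. The model parameter

We make the following assumptions.

**(A1)** There are a closed ball $\Theta_0\subset\Theta$ with centre $\theta^\star$ and a compact convex set $\Phi_0\subset\Phi$ such that, as $n\wedge k\to\infty$, $\tilde\theta_n^k\to\theta^\star$ in probability and $\mathbb P_\star(\tilde\phi_n^k\in\Phi_0)\to1$. We put $\Xi_0=\Theta_0\times\Phi_0$.

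**(A2)** The map $\theta\mapsto\ell_\theta(x)$ is $C^2$ on $\Theta_0$, $\mathbb E_\star\sup_{\Theta_0}|\nabla^2\ell_\theta|<\infty$ and $\mathbb E_\star\nabla\ell_{\theta^\star}=0$. The matrix $J_1=\mathbb E_\star[\nabla\ell_{\theta^\star}\nabla\ell_{\theta^\star}^T]$ is finite and $J_2=\mathbb E_\star\nabla^2\ell_{\theta^\star}$ is nonsingular.

**(A3)** For almost every $x$ and every $\epsilon$, $r$ is $C^2$ and $\nu$ is $C^1$ on $\Xi_0$. Moreover:

- (i) for almost every $x$, $\sup_{\Xi_0}\mathsf E[rg\,1_{rg>a}]\to0$ as $a\to\infty$;
- (ii) $H=\sup_{\Xi_0}N(g)$ satisfies $\mathbb E_\star H<\infty$.

**(A4)** $K=\sup_{\Xi_0}\{|\nabla\ell_\theta|+N(s^\theta)\}$ satisfies $\mathbb E_\star K^{2+\eta}<\infty$ for some $\eta>0$.

If $\Phi$ is convex, one may take $\Phi_0=\Phi$, and (A1) then asks nothing of $\tilde\phi_n^k$. Theorem 1 of CDDM gives $\tilde\theta_n^k\to\theta^\star$ almost surely when $\theta^\star$ is the unique maximizer of $\mathbb E_\star\ell_\theta$, $p_\theta(x)$ is upper semicontinuous in $\theta$, $\mathbb E_\star\sup_\Theta\ell_\theta^+<\infty$, and $\mathbb E_\star\mathsf E\log^+(1/r)<\infty$ for all $\xi$.

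Assumptions (A3) and (A4) concern logarithmic derivatives. The first term of $N(f)$ is a posterior expectation, and the second is $O(1+\log\kappa)$ if $f$ has an exponential moment under the proposal. For example, let $z$ be logistic with location $\theta$, let $x$ be Bernoulli with log-odds $z$, and use Gaussian proposals with mean and variance in a compact rectangle. Then $g\le C(1+z^4)$ and $\kappa$ is bounded by (3), so both assumptions hold. Yet $\mathsf Er^p=\infty$ for every $p>1$.

Assumption (A4) is a Lyapunov condition. It is used because, for small $k$, the score is evaluated at points much further than $n^{-1/2}$ from $\theta^\star$.

Define
$$
\gamma_k=\mathsf E\hat s^\theta,\qquad \psi_k=\nabla\ell_\theta+\gamma_k,\qquad F_k=\sup_{\Xi_0}|\gamma_k|,
$$
$$
\Psi_k(\xi)=\mathbb E_\star\psi_k(\xi),\qquad b_k(\phi)=\Psi_k(\theta^\star,\phi).
$$
We show in Lemma 1 that $\psi_k$ is the $\theta$-gradient of one term of (1). Let $S_n=\mathbb G_n\nabla\ell_{\theta^\star}$, and let $\mathsf B_\rho$ be the closed ball of radius $\rho$ about $\theta^\star$. We call an estimator $T_n$ *efficient* if it has the first-order expansion of the MLE:
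$$
\sqrt n(T_n-\theta^\star)=-J_2^{-1}S_n+o_P(1).
$$

**Theorem 1.** *Assume (A1)–(A4). There is $\rho>0$ such that, for all large $k$ and all $\phi\in\Phi_0$, $\Psi_k(\cdot,\phi)$ has exactly one zero $\theta_k(\phi)$ in $\mathsf B_\rho$. Uniformly in $\phi$, $b_k(\phi)\to0$ and*
$$
\theta_k(\phi)-\theta^\star=-J_2^{-1}b_k(\phi)+o(|b_k(\phi)|). \tag{4}
$$
*For every sequence $k_n\to\infty$,*
$$
\sqrt n\,\big(\tilde\theta_n^{k_n}-\theta_{k_n}(\tilde\phi_n^{k_n})\big)=-J_2^{-1}S_n+o_P(1)\ \rightsquigarrow\ \mathcal N(0,J_2^{-1}J_1J_2^{-1}). \tag{5}
$$
*In particular, $\tilde\theta_n^{k_n}$ is efficient if and only if $\sqrt n\,b_{k_n}(\tilde\phi_n^{k_n})\to0$ in probability.*

*Without (A4), the same conclusions hold along all $k_n\to\infty$ with $\sqrt n\,\mathbb E_\star F_{k_n}\to0$.*

A slowly growing $k$ therefore only moves the centre of the distribution. The fluctuations are those of the MLE, even when the displacement is far larger than $n^{-1/2}$.

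To compare with CDDM, we read their hypotheses as including continuity of the second derivatives, finiteness of the norms they display, and centring of the score at $\theta^\star$.

**Proposition 1.** *Suppose that the hypotheses of Theorem 3 of CDDM hold, except possibly (2). Then (A1)–(A3) hold for a suitable $\Xi_0$, and $\mathbb E_\star F_k=O(k^{-1/\delta})$.*

The last assertion of Theorem 1 thus contains their theorem. Assumption (A4) is the only addition needed to cover all growth rates.

### 2.2. The variational parameter

Let $V_\xi(x)=\|r\|_2^2-1$ and $\mathbb V(\xi)=\mathbb E_\star V_\xi$. CDDM identify the limit of $\tilde\phi_n^k$ as the minimizer of $\mathbb V(\theta^\star,\cdot)$. To describe its fluctuations, set
$$
U_1=\|r\|_2\|\nabla r\|_2+\kappa M(s),\qquad U_2=\|r\|_2\|\nabla^2r\|_2+\kappa M(g).
$$

**(A5)** The density $\nu$ does not depend on $\phi$. As $n\wedge k\to\infty$, $\tilde\xi_n^k$ converges in probability to an interior point $\xi^\star=(\theta^\star,\phi^\star)$ of $\Xi_0$. Moreover:

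- (i) for almost every $x$, $\xi\mapsto(r,\nabla r,\nabla^2r)$ is continuous from $\Xi_0$ to $L^2(\nu)$;
- (ii) $\mathbb E_\star\sup_{\Xi_0}(V_\xi+U_1^2+U_2)<\infty$;
- (iii) $\nabla_\phi\mathbb V(\xi^\star)=0$ and $\nabla^2_{\phi\phi}\mathbb V(\xi^\star)$ is nonsingular.

Conditions (i) and (ii) make $\mathbb V$ a $C^2$ function. Put
$$
\chi(\xi)=\begin{pmatrix}\nabla\ell_\theta\\ \nabla_\phi V_\xi\end{pmatrix},\qquad
A=\begin{pmatrix}J_2&0\\ \nabla^2_{\phi\theta}\mathbb V(\xi^\star)&\nabla^2_{\phi\phi}\mathbb V(\xi^\star)\end{pmatrix},\qquad
\Sigma=A^{-1}\mathbb E_\star[\chi(\xi^\star)\chi(\xi^\star)^T]A^{-T}.
$$

**Theorem 2.** *Assume (A1)–(A5). For all large $k$, the population objective $\mathbb E_\star[\ell_\theta+G_k]$ has exactly one critical point $\xi_k=(\theta_k,\phi_k)$ in a fixed neighbourhood of $\xi^\star$, in the sense that $\mathbb E_\star\nabla_\xi(\ell_\theta+G_k)$ vanishes there. It satisfies $\xi_k\to\xi^\star$ and*
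$$
k(\theta_k-\theta^\star)\to\tfrac12J_2^{-1}\nabla_\theta\mathbb V(\xi^\star).
$$
*For every sequence $k_n\to\infty$,*
$$
\sqrt n\,(\tilde\xi_n^{k_n}-\xi_{k_n})=-A^{-1}\mathbb G_n\chi(\xi^\star)+o_P(1)\ \rightsquigarrow\ \mathcal N(0,\Sigma). \tag{6}
$$

The centring is now deterministic. The variational parameter is estimated at rate $n^{-1/2}$ for every growth rate of $k$. The curvature of the objective in $\phi$ is only of order $1/k$, but the sampling noise in that direction shrinks by the same factor.

If $\nabla_\theta\mathbb V(\xi^\star)\ne0$, the theorem also shows that $\tilde\theta_n^{k_n}$ itself cannot be efficient when $k_n=O(\sqrt n)$. A correction is then unavoidable.

## 3. Efficiency

### 3.1. Well-specified models

Let
$$
\Lambda_k(\vartheta,\xi)=\int\psi_k(\xi,x)\,p_\vartheta(x)\,dx .
$$
For $\xi=(\theta,\phi)$, let $\Gamma_k(\xi)$ be the zero of $\Lambda_k(\cdot,\xi)$ nearest to $\theta$, or $\theta$ itself if there is no unique nearest zero. Thus $\Gamma_k(\xi)$ is the parameter under which simulated data would have zero mean $\theta$-gradient at $\xi$.

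The map $\Gamma_k$ does not depend on the observations. An unbiased estimate of $\Lambda_k$ needs one draw from the generative model and $k$ unnormalized weights with their gradients. The likelihood is never evaluated.

**(A6)** $\mathbb P_\star$ has density $p_{\theta^\star}$ and $J_2=-J_1$. The densities $p_\vartheta$, $\vartheta\in\Theta_0$, are positive on the sample space, and $\sup_{\vartheta\in\Theta_0}\int K^{2+\eta}p_\vartheta\,dx<\infty$.

**Theorem 3.** *Assume (A1)–(A4) and (A6). For every sequence $k_n\to\infty$, the estimator $\Gamma_{k_n}(\tilde\xi_n^{k_n})$ is efficient:*
$$
\sqrt n\,\big(\Gamma_{k_n}(\tilde\xi_n^{k_n})-\theta^\star\big)=J_1^{-1}S_n+o_P(1)\ \rightsquigarrow\ \mathcal N(0,J_1^{-1}).
$$

Even with $k_n$ of order $\log\log n$, the IWVI output retains all the first-order information about $\theta^\star$. Assumption (A5) is not used, so the weights may have infinite variance and the variational parameter may be unidentified.

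### 3.2. Misspecified models

Without (A6), the bias cannot be computed from the model. However, (6) shows that estimators with different values of $k$ share the same random term. Richardson extrapolation therefore leaves the asymptotic variance unchanged. For $m\ge1$, put
$$
\tilde\xi_n^{k,m}=\sum_{j=1}^ma_j\,\tilde\xi_n^{jk},\qquad a_j=\frac{(-1)^{m-j}j^m}{j!\,(m-j)!}.
$$

**(A7)** The functions $\ell$ and $r$ are $C^\infty$ on $\Xi_0$, and for all $i,p\ge1$,
$$
\mathbb E_\star\mathsf E\sup_{\Xi_0}\big(r+|\nabla^i\log r|+|\nabla^i\ell_\theta|\big)^p<\infty .
$$

This is much stronger than (A3). It holds, for instance, when $r$ is bounded, the derivatives grow polynomially in $(x,\epsilon)$, and $(x,\epsilon)$ has all moments.

**Theorem 4.** *Assume (A1)–(A5) and (A7). If $k_n/n^{1/(2m)}\to\infty$, then*
$$
\sqrt n\,(\tilde\xi_n^{k_n,m}-\xi^\star)\rightsquigarrow\mathcal N(0,\Sigma),
$$
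*and the $\theta$-component of $\tilde\xi_n^{k_n,m}$ is efficient.*

## 4. The unobserved heterogeneity model

CDDM simulate the model $x|z\sim\mathcal N(\theta+z,1)$, where $z$ has the Gumbel density $q(z)=e^{-z}\exp(-e^{-z})$. The proposal is $q$, so there is no variational parameter. We take $\mathbb P_\star$ in the model, with $\theta^\star$ interior to a compact interval $\Theta$.

**Proposition 2.** *This model violates the moment conditions of Theorem 3 of CDDM. It satisfies (A1)–(A4) and (A6), and*
$$
b_k\sim\frac{e^{-1/4}}{4\sqrt\pi}\,\frac{\log k}{k}.
$$

For $k_n\to\infty$, Theorems 1 and 3 then give the following conclusions.

- $\tilde\theta_n^{k_n}$ is always asymptotically normal about $\theta_{k_n}$, with the variance of the MLE.
- $\tilde\theta_n^{k_n}$ is efficient if and only if $k_n/(\sqrt n\log n)\to\infty$.
- $\Gamma_{k_n}(\tilde\theta_n^{k_n})$ is always efficient.

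## Appendix A. Proof of Theorem 1

We use Lemmas 4 and 5, which are proved independently in Appendix F. Let $\lambda_k(x)$ be the supremum over $\phi\in\Phi_0$ of the Lipschitz constant of $\gamma_k(\cdot,\phi)$ on $\Theta_0$.

**Lemma 1.** *Under (A3), the following hold for almost every $x$.*

*(i) $\gamma_k=\nabla_\theta G_k$, $|\gamma_k|\le CN(s^\theta)\le CH$, and $\gamma_k$ is $CH$-Lipschitz on $\Xi_0$.*

*(ii) $F_k+\lambda_k\to0$.*

*Consequently, $\mathbb E_\star[F_k+\lambda_k]\to0$.*

*Proof.* (i) The bound on $|\gamma_k|$ follows from (13). Consider a segment $\xi+uv$, $0\le u\le1$, in $\Xi_0$. The derivative of $\hat s\prod_j\nu_\phi(\epsilon_j)$ with respect to $u$ is
$$
\Big\{(\hat h-\hat s\hat s^T)v+\hat s\sum_jt_j^Tv\Big\}\prod_j\nu_\phi(\epsilon_j). \tag{7}
$$
Its absolute $\mu^{\otimes k}$-integral is at most $Ck^2|v|\mathsf Eg\le Ck^2|v|H$. By Fubini's theorem, the increment of $\mathsf E\hat s$ along the segment is the $u$-integral of the expectation of the braces.

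The same argument applied to $\int\nu_\phi\,d\mu=1$ gives $\mathsf E[t^Tv]=0$ for almost every $u$. Let $\hat f_{-j}$ be the self-normalized mean computed without draw $j$. Since $\hat s_{-j}$ is independent of $t_j$, we may replace the factor $\hat s$ multiplying $t_j^Tv$ by
$$
\hat s-\hat s_{-j}=w_j(s_j-\hat s_{-j}),\qquad w_j=r_j/(k\bar r).
$$
This is a leave-one-out baseline in the manner of Mnih and Rezende (2016). Jensen's inequality and $2ab\le a^2+b^2$ give
$$
|\hat h|+|\hat s|^2+\sum_jw_j|t_j|\big(|s_j|+|\hat s_{-j}|\big)\le2\hat g+\max_j\hat g_{-j}.
$$
By Lemma 4, the expectation of the right side is at most $CH$. This proves the Lipschitz bound.

Along a segment with $\phi$ fixed, Fubini's theorem shows that the increment of $G_k$ is the line integral of $\gamma_k$. As $\gamma_k$ is continuous, it equals $\nabla_\theta G_k$.

(ii) Keep $\phi$ fixed along segments. Since $\mathsf E|\nabla^2r|\le H$, the map $\theta\mapsto\mathsf E[rs^\theta]$ is Lipschitz. Its line integrals vanish because $\mathsf Er=1$, so it is identically zero. Hence $\mathsf E[rh^{\theta\theta}v]=0$ at almost every point of each segment with direction $v$.

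By (A3)(i), $\sup_{\Xi_0}\kappa<\infty$. If $\mathsf E[rf]=0$ and $|f|\le g$, truncation gives
$$
\mathsf E|\overline{rf}|\le a/\sqrt k+2\mathsf E[rg\,1_{rg>a}].
$$
By (13), $\mathsf E|\hat f|\to0$ uniformly over all such $f$ and $\xi$. Taking $f=s^\theta$ shows that $F_k\to0$. Taking $f=h^{\theta\theta}v/|v|$ controls the first term of the $\theta$-block of (7).

Outside the event $\Omega_k$ of Lemma 4, we have $|\hat s^\theta|^2\le8\overline{rg}$. Therefore
$$
\mathsf E|\hat s^\theta|^2\le\sqrt{8a}\,\mathsf E|\hat s^\theta|+8\mathsf E\big[\overline{rg}\,1_{\overline{rg}>a}\big]+Ce^{-k/(64\kappa)}H .
$$
Averages of a uniformly integrable family are uniformly integrable. Letting $k\to\infty$ and then $a\to\infty$ gives $\sup_{\Xi_0}\mathsf E|\hat s^\theta|^2\to0$. Since $t^Tv=0$ when $\phi$ is fixed, (7) now gives $\lambda_k\to0$.

The last assertion follows by dominated convergence. ∎

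**Lemma 2.** *Under (A1)–(A4), $\sqrt n\,\Psi_{k_n}(\tilde\xi_n^{k_n})=-S_n+o_P(1)$ for every $k_n\to\infty$.*

*Proof.* We use the following consequence of Theorems 2.7.11 and 2.14.2 of van der Vaart and Wellner (1996). Let $(f_\xi)$ be indexed by a subset of $\Xi_0$. Suppose that $|f_\xi|\le D$ and $|f_\xi-f_{\xi'}|\le D|\xi-\xi'|^a$, where $0<a\le1$. Then
$$
\mathbb E_\star\sup_\xi|\mathbb G_nf_\xi|\le C(a,\Xi_0)\,(\mathbb E_\star D^2)^{1/2}. \tag{8}
$$

Choose $\rho_n\to0$ such that $\tilde\xi_n^{k_n}\in\mathsf B_{\rho_n}\times\Phi_0$ with probability tending to one. On this set let $f_\xi=\psi_{k_n}(\xi)-\nabla\ell_{\theta^\star}$. By Lemma 1, this class has the envelope
$$
E_n=F_{k_n}+\sup_{\mathsf B_{\rho_n}}|\nabla\ell_\theta-\nabla\ell_{\theta^\star}|\le CK,
$$
which tends to zero almost everywhere. It also has the integrable Lipschitz constant $L=CH+\sup_{\Theta_0}|\nabla^2\ell_\theta|$. Thus (8) applies with $D_n=E_n+(2E_n)^{1-a}L^a$.

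For $a=\eta/(2+2\eta)$, Hölder's inequality gives
$$
\mathbb E_\star[K^{2-2a}L^{2a}]\le(\mathbb E_\star K^{2+\eta})^{1-2a}(\mathbb E_\star L)^{2a}<\infty .
$$
By dominated convergence, $\mathbb E_\star D_n^2\to0$. Hence $\mathbb G_n\psi_{k_n}(\tilde\xi_n^{k_n})=S_n+o_P(1)$.

With probability tending to one, $\tilde\theta_n^{k_n}$ is interior to $\Theta_0$, so that $\mathbb P_n\psi_{k_n}(\tilde\xi_n^{k_n})=0$. The claim follows. ∎

*Proof of Theorem 1.* For every $\phi\in\Phi_0$, the map $\theta\mapsto\Psi_k(\theta,\phi)-J_2\theta$ is Lipschitz on $\mathsf B_\rho$ with constant
$$
\omega(\rho,k)=\mathbb E_\star\sup_{\mathsf B_\rho}|\nabla^2\ell_\theta-\nabla^2\ell_{\theta^\star}|+\mathbb E_\star\lambda_k .
$$
This tends to zero as $\rho\to0$ and $k\to\infty$. Also $\sup_\phi|b_k(\phi)|\le\mathbb E_\star F_k\to0$.

Lemma 5 with a small fixed $\rho$ gives existence and uniqueness of $\theta_k(\phi)$. Apply it again with radii tending to zero slowly enough. Evaluating (15) at $\theta^\star$ gives (4). Evaluating it at $\tilde\theta_n^{k_n}$, with $\phi=\tilde\phi_n^{k_n}$, and using Lemma 2 gives (5). The efficiency criterion follows from (4) and (5).

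Assumption (A4) was used only in Lemma 2. Suppose instead that $\sqrt n\,\mathbb E_\star F_{k_n}\to0$. The first-order condition and Markov's inequality give $\mathbb P_n\nabla\ell_\theta=o_P(n^{-1/2})$ at $\theta=\tilde\theta_n^{k_n}$. By (A1), (A2) and Taylor's formula, this quantity equals
$$
n^{-1/2}S_n+(J_2+o_P(1))(\tilde\theta_n^{k_n}-\theta^\star).
$$
So $\tilde\theta_n^{k_n}$ is efficient. By (4), $\sup_\phi|\theta_{k_n}(\phi)-\theta^\star|=o(n^{-1/2})$, and (5) follows. ∎

## Appendix B. Proof of Theorem 2

**Lemma 3.** *Assume (A3) and (A5), and let $R_k=2k\nabla_\xi G_k+\nabla_\xi V_\xi$. Then $\sup_{\Xi_0}|R_k|\to0$ in $L^2(\mathbb P_\star)$, and the Lipschitz constant of $R_k$ on $\Xi_0$ tends to zero in $L^1(\mathbb P_\star)$.*

*Proof.* Fix $x$. Since $\nu$ does not depend on $\phi$, the proof of Lemma 1 shows that $\nabla G_k=\mathsf E\hat s$, and that its increments are line integrals of $\mathsf E[\hat h-\hat s\hat s^T]$. By (A5)(i), $\xi\mapsto r$ is a $C^2$ map into $L^2(\nu)$. Hence $\nabla r$ and $\nabla^2r$ are centred, and
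$$
\nabla V_\xi=2\mathsf E[r\nabla r],\qquad\nabla^2V_\xi=2\mathsf E[r\nabla^2r+\nabla r\nabla r^T].
$$
In view of (14), we must study the three quantities
$$
k\mathsf E[(1-\bar r)\hat s],\qquad k\mathsf E[(1-\bar r)\hat h],\qquad k\mathsf E[\hat s\hat s^T]. \tag{9}
$$

The event $\{\bar r<1/8\}$ lies in $\Omega_k$. It contributes at most $Cke^{-k/(64\kappa)}M(s)$ to the first quantity and $Cke^{-k/(64\kappa)}M(g)$ to the others. These bounds tend to zero uniformly in $\xi$. They are also at most $C\kappa M(s)$ and $C\kappa M(g)$, respectively.

On the complementary event, each entry of (9) contributes $k\mathsf E[\bar a\bar b\,\beta(\bar r)]$. Here $a$ and $b$ are among $1-r$ and the entries of $\nabla r$ and $\nabla^2r$, and $\beta(y)=y^{-i}1_{y\ge1/8}$ with $i\in\{1,2\}$. This contribution is bounded by $64\|a\|_2\|b\|_2$. Since $k\mathsf E[\bar a\bar b]=\mathsf E[ab]$, every bounded centred function $a'$ satisfies
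$$
\big|k\mathsf E[\bar a\bar b\,\beta(\bar r)]-\mathsf E[ab]\big|\le\|b\|_2\Big(64\|a-a'\|_2+\big\|\sqrt k\,\overline{a'}\big\|_4\,\|\beta(\bar r)-1\|_4\Big).
$$
The functions $a$ form a compact subset of $L^2(\nu)$, so finitely many $a'$ make the first term uniformly small. For each of these, $\|\sqrt k\,\overline{a'}\|_4$ is bounded in $k$. By Chebyshev's inequality, $\|\beta(\bar r)-1\|_4\to0$ uniformly in $\xi$.

The quantities in (9) thus converge uniformly to $-\mathsf E[r\nabla r]$, $-\mathsf E[r\nabla^2r]$ and $\mathsf E[\nabla r\nabla r^T]$. Therefore $\sup|R_k|$ and the Lipschitz constant of $R_k$ tend to zero for almost every $x$. They are bounded by $C\sup U_1$ and $C\sup(U_1^2+U_2)$, respectively. Dominated convergence completes the proof. ∎

*Proof of Theorem 2.* Rescale the estimating equations by setting
$$
\chi_k=(\psi_k,\,-2k\nabla_\phi G_k).
$$
The $\theta$-block of $\chi_k-\chi$ is that of $(R_k-\nabla V_\xi)/(2k)$, and its $\phi$-block is that of $-R_k$. So $\chi_k-\chi$ has both properties stated in Lemma 3.

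Let $\omega_{\rho,k}(x)$ be the Lipschitz constant of $\xi\mapsto\chi_k(\xi)-\nabla\chi(\xi^\star)\xi$ on the ball of radius $\rho$ about $\xi^\star$. The derivative $\nabla\chi$ is continuous with an integrable envelope. Hence $\mathbb E_\star\omega_{\rho,k}\to0$ as $\rho\to0$ and $k\to\infty$. Also, $\mathbb E_\star\nabla\chi(\xi^\star)=A$ is invertible and $\mathbb E_\star\chi_k(\xi^\star)\to0$. Lemma 5 gives a unique zero $\xi_k$ of $\mathbb E_\star\chi_k$ in a fixed ball, and $\xi_k\to\xi^\star$.

The first block of $\mathbb E_\star\chi_k(\xi_k)=0$ reads
$$
(J_2+o(1))(\theta_k-\theta^\star)=\frac{\nabla_\theta\mathbb V(\xi^\star)+o(1)}{2k},
$$
which is the stated bias.

Now let $k=k_n$. With probability tending to one, $\mathbb P_n\chi_k(\tilde\xi_n^k)=0$. Take $\rho_n\to0$ slowly enough. Markov's inequality for $\mathbb P_n\omega_{\rho_n,k}$ and the law of large numbers for $\mathbb P_n\nabla\chi(\xi^\star)$ give
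$$
0=n^{-1/2}\mathbb G_n\chi_k(\xi_k)+A(\tilde\xi_n^k-\xi_k)+o_P(|\tilde\xi_n^k-\xi_k|).
$$
Since $\chi$ is continuous with a square-integrable envelope, $\chi_k(\xi_k)\to\chi(\xi^\star)$ in $L^2(\mathbb P_\star)$. Hence $\mathbb G_n\chi_k(\xi_k)=\mathbb G_n\chi(\xi^\star)+o_P(1)$, and (6) follows. ∎

## Appendix C. Proof of Theorem 3

By Lemma 1, $|\psi_k(\xi)\nabla\ell_\vartheta^T|\le CK^2$. By (A6) and Fubini's theorem, the increments of $\Lambda_k(\cdot,\xi)$ on $\Theta_0$ are therefore line integrals of
$$
I_k(\vartheta,\xi)=\int\psi_k(\xi)\,\nabla\ell_\vartheta^T\,p_\vartheta\,dx .
$$
We claim that $I_k(\vartheta,\xi)\to J_1$ as $\vartheta,\theta\to\theta^\star$ and $k\to\infty$, uniformly in $\phi\in\Phi_0$.

Take any such sequence. By Lemma 1, $\psi_k(\xi)\nabla\ell_\vartheta^T\to\nabla\ell_{\theta^\star}\nabla\ell_{\theta^\star}^T$ almost everywhere. By Scheffé's lemma, $p_\vartheta\to p_{\theta^\star}$ in $L^1$. So the integral over $\{K\le a\}$ converges for each $a$. The integral over $\{K>a\}$ is at most $Ca^{-\eta}$ by (A6). This proves the claim.

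It follows that the Lipschitz constant of $\vartheta\mapsto\Lambda_k(\vartheta,\xi)-J_1\vartheta$ on $\mathsf B_\rho$ tends to zero as $\rho\to0$ and $k\to\infty$, uniformly over $\xi\in\mathsf B_\rho\times\Phi_0$. Because the model is well specified, Lemma 2 gives
$$
\Lambda_{k_n}(\theta^\star,\tilde\xi_n^{k_n})=\Psi_{k_n}(\tilde\xi_n^{k_n})=-n^{-1/2}S_n+o_P(n^{-1/2}).
$$
By Lemma 5, with probability tending to one, $\Lambda_{k_n}(\cdot,\tilde\xi_n^{k_n})$ has exactly one zero $\vartheta_n$ in a small fixed ball $\mathsf B_\rho$. Applying (15) at $\theta^\star$ on slowly shrinking balls gives
$$
\sqrt n(\vartheta_n-\theta^\star)=J_1^{-1}S_n+o_P(1).
$$
Both $\vartheta_n$ and $\tilde\theta_n^{k_n}$ tend to $\theta^\star$, and every other zero lies outside $\mathsf B_\rho$. Hence $\vartheta_n=\Gamma_{k_n}(\tilde\xi_n^{k_n})$ with probability tending to one. ∎

## Appendix D. Proof of Theorem 4

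Let $p=2m+3$. Since $\overline{\nabla r}=\bar r\hat s$,
$$
\hat s=\overline{\nabla r}\sum_{i=0}^{p-1}(1-\bar r)^i+(1-\bar r)^p\hat s .
$$
We have $|\hat s|^2\le\sum_j|s_j|^2$. By (A7) and the Marcinkiewicz–Zygmund inequality, $\mathbb E_\star\mathsf E(1-\bar r)^{2p}=O(k^{-p})$. By Cauchy–Schwarz, the last term therefore has mean $O(k^{(1-p)/2})=O(k^{-m-1})$, uniformly in $\xi$.

Expand $\mathsf E[\overline{\nabla r}(1-\bar r)^i]$ according to which of its $i+1$ sample indices coincide. All factors are centred, so only partitions without singletons contribute. Such a partition has $b<i+1$ blocks. It contributes $k^{-i-1}k(k-1)\cdots(k-b+1)$ times a product of moments of $1-r$ and $\nabla r$.

The expectation is thus a polynomial in $1/k$ with no constant term. By (A7) and dominated convergence, its coefficients are $C^\infty$ in $\xi$, also after applying $\mathbb E_\star$. Consequently, uniformly in $\xi$,
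$$
\mathbb E_\star\chi_k(\xi)=Z(\xi,1/k)+O(k^{-m})
$$
for a $C^\infty$ function $Z$. Letting $k\to\infty$ shows that $Z(\cdot,0)=\mathbb E_\star\chi$.

Since $A$ is invertible, the implicit function theorem gives a smooth curve $\xi(u)$ with $\xi(0)=\xi^\star$ and $Z(\xi(u),u)=0$. By (15), $\xi_k=\xi(1/k)+O(k^{-m})$. Hence, for some vectors $c_i$,
$$
\xi_k=\xi^\star+\sum_{i=1}^{m-1}c_ik^{-i}+O(k^{-m}).
$$

The sum $m!\sum_ja_jj^{-i}$ is the $m$-th forward difference of $j^{m-i}$ at zero. So $\sum_ja_j=1$ and $\sum_ja_jj^{-i}=0$ for $1\le i<m$. It follows that
$$
\sum_ja_j\xi_{jk_n}=\xi^\star+O(k_n^{-m})=\xi^\star+o(n^{-1/2}).
$$
Apply (6) to each sequence $jk_n$ and sum, to obtain
$$
\sqrt n(\tilde\xi_n^{k_n,m}-\xi^\star)=-A^{-1}\mathbb G_n\chi(\xi^\star)+o_P(1).
$$
The $\theta$-block of the leading term is $-J_2^{-1}S_n$. ∎

## Appendix E. Proof of Proposition 1

CDDM work in the reparameterized form, so $t=0$. They assume that $\tilde\xi_n^k$ converges to an interior point $\xi^\star$ of $\Xi$. Let $\Xi_0$ be a product of balls centred at $\xi^\star$, with diameter at most one, whose closed $\rho_0$-neighbourhood $\Xi_1$ lies in $\Xi$ for some $\rho_0>0$. Then (A1) holds, and (A2) restates their conditions on the likelihood.

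Write $\sigma=\|r\|_2$. Their conditions (A9)(ii)–(iv) provide an integrable function $Q(x)\ge1$ such that
$$
\begin{aligned}
\sigma^2\|h\|_\alpha+\sigma\|\nabla^2r\|_2+(\sigma^2-1)\|s\|_\alpha^2+\|\nabla r\|_2^2&\le Q&&\text{on }\Xi,\\
\sigma^2\|s\|_\alpha+\sigma\|\nabla r\|_2&\le Q&&\text{at }\xi^\star.
\end{aligned}\tag{10}
$$
In particular, $\sigma\le\underline\sigma+C\sqrt Q$ on $\Xi_1$, where $\underline\sigma=\inf_{\Xi_1}\sigma$.

*A bound on $s$.* We use an inequality of Glaeser type. For $\xi\in\Xi_0$, a unit vector $v$ and $\rho\le\rho_0$, let $a(u)=v^Ts_{\xi+uv}$. Since $a'=v^Thv-a^2$, the derivative of $(1-u/\rho)^2a(u)$ on $[0,\rho]$ is at most $\rho^{-2}+|h|$. Integrating this for $v=\pm e_i$ gives
$$
|s_\xi|\le\frac d\rho+\sum_{i=1}^d\int_{-\rho}^\rho|h_{\xi+ue_i}|\,du . \tag{11}
$$
With $\rho=\rho_0Q^{-1/2}$, Minkowski's inequality gives $\|s\|_\alpha^2\le CQ$. By (10), $\sigma^2\|s\|_\alpha^2\le CQ$ on $\Xi_0$.

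*Verification of (A3).* By (3),
$$
M(g)\le1+\sigma^2\mathsf E[|s|^2+|h|]\le CQ.
$$
Also $rg=r+|\nabla r||s|+|\nabla^2r|$ has mean at most $CQ$. For fixed $x$ it is bounded in $L^{2\alpha/(\alpha+2)}$, uniformly in $\xi$. Since $2\alpha/(\alpha+2)>1$, (A3) holds.

*The rate.* By Hölder's inequality, Lemma 4 and (3),
$$
\mathsf E[|\hat s|1_{\Omega_k}]\le k^{1/\alpha}\|s\|_\alpha\,\mathsf P(\Omega_k)^{1/\delta}\le Ck^{-1/\delta}\sigma^2\|s\|_\alpha .
$$
By (14), it remains to extend the second line of (10) to $\Xi_0$, with $CQ$ in place of $Q$. First,
$$
\sigma\|\nabla r\|_2\le CQ+\underline\sigma\Big(\|\nabla r_{\xi^\star}\|_2+\sup_{\Xi_0}\|\nabla^2r\|_2\Big)\le CQ .
$$
Next, $\sigma^2\|s\|_\alpha\le CQ$ when $\|s\|_\alpha\ge1$. Otherwise $\sigma^2\|s\|_\alpha\le CQ+2\underline\sigma^2\|s\|_\alpha$.

To bound the last term, fix $\epsilon$. Put $\xi_u=\xi^\star+u(\xi-\xi^\star)$ and $D=|s_{\xi^\star}|+\int_0^1|h_{\xi_u}|\,du$. Since $\nabla s=h-ss^T$,
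$$
|s_{\xi_u}|\le D+\int_0^u|s_{\xi_w}|^2\,dw .
$$
If $D\le1/2$, comparison with $D/(1-Du)$ gives $|s_\xi|\le2D$. If $D>1/2$, use (11) with $\rho=\rho_0$ and $d/\rho_0\le2dD/\rho_0$. Combining the two cases and taking norms,
$$
\|s_\xi\|_\alpha\le C\Big(\|s_{\xi^\star}\|_\alpha+\sup_{\Xi_1}\|h\|_\alpha\Big)\le CQ/\underline\sigma^2 .
$$
Hence $F_k\le CQk^{-1/\delta}$. ∎

## Appendix F. Technical results

**Lemma 4.** *For each $(x,\xi)$ and $k\ge2$, there is an event $\Omega_k$ outside which $\sum_{i\ne j}r_i\ge k/8$ for all $j\le k$, and such that, for every $f$,*
$$
\mathsf E\Big[\max_{j\le k}|f_j|\,1_{\Omega_k}\Big]\le Ce^{-k/(64\kappa)}M(f). \tag{12}
$$
*Consequently, $\mathsf E\max_j|\hat f_{-j}|\le CN(f)$ and*
$$
\mathsf E|\hat f|\le8\mathsf E|\overline{rf}|+Ce^{-k/(64\kappa)}M(f)\le CN(f). \tag{13}
$$
*If $N(f)<\infty$ and $\mathsf E[rf]=0$, then*
$$
\mathsf E\hat f=\mathsf E[(1-\bar r)\hat f],\qquad|\mathsf E\hat f|\le\frac8k\|r\|_2\|rf\|_2+\mathsf E[|\hat f|1_{\Omega_k}]. \tag{14}
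$$

*Proof.* If $k<8\kappa$, let $\Omega_k$ be the whole space. Then (12) holds because its left side is at most $8M(f)$.

If $k\ge8\kappa$, let $\Omega_k=\{\sum_j(r_j\wedge\kappa)<k/4\}$. Outside this event, every leave-one-out sum is at least $k/4-\kappa\ge k/8$.

Split the indices into $\lceil k/\kappa\rceil$ blocks of size at most $\kappa$. The variables $Y_j=(r_j\wedge\kappa)/\kappa$ lie in $[0,1]$ and have mean at least $1/(2\kappa)$. Since $e^{-y/2}\le1-3y/8$ on $[0,1]$, we have $\mathsf Ee^{-Y_j/2}\le e^{-3/(16\kappa)}$. At least $7k/8$ indices lie outside any block $I$, so
$$
\mathsf P\Big(\sum_{j\notin I}Y_j<\frac k{4\kappa}\Big)\le\exp\Big(\frac k{8\kappa}-\frac{21k}{128\kappa}\Big)\le e^{-k/(32\kappa)}.
$$
This event contains $\Omega_k$ and is independent of the draws in $I$. Summing over blocks bounds the left side of (12) by $\lceil k/\kappa\rceil e^{-k/(32\kappa)}M(f)$, which proves (12).

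Outside $\Omega_k$, we have $|\hat f|\le8|\overline{rf}|$ and $|\hat f_{-j}|\le8\overline{r|f|}$. Both $|\hat f|$ and $|\hat f_{-j}|$ are always at most $\max_i|f_i|$. This proves the next two bounds.

The identity in (14) holds because $\bar r\hat f=\overline{rf}$ is centred. For the inequality, apply Cauchy–Schwarz on $\{\bar r\ge1/8\}$. The complementary event lies in $\Omega_k$, and $|1-\bar r|\le1$ there. ∎

**Lemma 5.** *Let $A$ be invertible, and let $\Psi$ be defined on a closed ball with centre $a$ and radius $\rho$. Suppose that $y\mapsto\Psi(y)-Ay$ is $\omega$-Lipschitz, $\omega|A^{-1}|\le1/2$ and $|A^{-1}\Psi(a)|\le\rho/2$. Then $\Psi$ has exactly one zero $y_0$ in the ball, and every $y$ in the ball satisfies*
$$
|y-y_0-A^{-1}\Psi(y)|\le2\omega|A^{-1}|\,|A^{-1}\Psi(y)|. \tag{15}
$$

*Proof.* The map $T(y)=y-A^{-1}\Psi(y)$ is a contraction of the ball into itself, with constant $\omega|A^{-1}|$. Let $y_0$ be its fixed point. Then $|T(y)-y_0|\le\omega|A^{-1}||y-y_0|$. This gives $|y-y_0|\le2|A^{-1}\Psi(y)|$, and hence (15). ∎

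## Appendix G. Derivations for the unobserved heterogeneity model

We prove Proposition 2. Let $\varphi$ be the standard normal density, and put $y=x-\theta$ and $\zeta=y-z$. Then
$$
p(y)=\mathsf E\varphi(\zeta),\qquad r=\varphi(\zeta)/p(y),\qquad\partial_\theta\ell=m(y):=\mathsf E[r\zeta],
$$
$$
\partial_\theta^2\ell=\mathsf E[r\zeta^2]-m(y)^2-1,\qquad s=\zeta-m(y),\qquad h=s^2-1-\partial_\theta^2\ell .
$$

*The assumptions.* Restricting $z$ to $[0,1]$ gives $p(y)\ge e^{-y^2}/C$. Thus $r\le Ce^{-\zeta^2/4}$ when $|\zeta|>2|y|$, and $\mathsf E[r|\zeta|^i]\le C_i(1+|y|^i)$. It follows that $g\le C(1+y^2+\zeta^2)$.

Since $r\le1/p(y)$, (3) gives $\log\kappa\le C(1+y^2)$. Since $\mathsf Ee^{|z|/2}<\infty$, we have $\mathsf E\max_{j\le\kappa}z_j^2\le C(1+\log\kappa)^2$. Hence $M(s)\le C(1+y^2)$, and $H$, $K$ and $\sup_\theta|\partial_\theta^2\ell|$ are bounded by polynomials in $|x|$.

For fixed $x$, $rg$ is bounded. All moments of $x$ are bounded uniformly over $\Theta$, and $-J_2=J_1>0$ in this smooth location family. This proves (A2)–(A4) and (A6). The family is identifiable, $p\le1$, and $\log^+(1/r)\le C+\zeta^2/2$. So Theorem 1 of CDDM gives (A1).

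*The right tail.* We have $q(y-\zeta)=e^{-y}e^\zeta\exp(-e^{\zeta-y})$. Put $c=e^{-1/4}/(4\sqrt\pi)$. By dominated convergence, as $y\to\infty$,
$$
e^yp(y)\to e^{1/2},\qquad m(y)\to1,\qquad p(y)\mathsf Er^2\to2c,\qquad p(y)\mathsf E[r^2s]\to-c. \tag{16}
$$
Thus $\mathbb E_\star\|r\|_2^2=\infty$ at $\theta^\star$. Since $\|s\|_2^2\ge\operatorname{Var}(z)$, no integrable $Q$ satisfies (10), and the conditions of CDDM fail.

*The bias.* We split $b_k=\int\gamma_k(y)p(y)\,dy$ into three ranges.

First let $y<0$. By (14), (12) and (3),
$$
k|\gamma_k|\le8\|r\|_2\|rs\|_2+C\kappa M(s)\le C(1+y^2)\,\mathsf E[r^2(1+\zeta^2)].
$$
Splitting according to whether $z\ge y/2$,
$$
p(y)\,\mathsf E[r^2(1+\zeta^2)]\le C\,\mathsf E[re^{-\zeta^2/4}]\le Ce^{-y^2/16}+C\exp\big(y^2-e^{|y|/2}\big).
$$
This range therefore contributes $O(1/k)$.

For $y\ge0$, put $\tau=e^y/k$, so that $p(y)\,dy\le C\,d\tau/(k\tau^2)$. The normalized weights are proportional to $e^{-\zeta_j^2/2}$ and have entropy at most $\log k$. Hence
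$$
\widehat{\zeta^2}\le2\log k+\min_j\zeta_j^2\le2\log k+\big(y-\max_jz_j\big)^2 .
$$
Since $\max_jz_j-\log k$ is standard Gumbel and $m$ is bounded on $[0,\infty)$,
$$
\|\hat s\|_2\le C\big(\sqrt{\log k}+|\log\tau|\big). \tag{17}
$$
The range $\tau>1$ thus contributes $O(\sqrt{\log k}/k)$.

Finally let $0\le y\le\log k$. From (14) and $\hat s=\overline{rs}+(1-\bar r)\hat s$,
$$
\gamma_k=-\frac1k\mathsf E[r^2s]+\mathsf E[(1-\bar r)^2\hat s].
$$
In this range $r(1+|s|)\le Ce^y$ and $\mathsf E[r(1+|s|)]\le C$. So $\kappa\le Ce^y$, and the fourth moments of $1-\bar r$ and $\overline{rs}$ are at most $C\tau^2$.

On $\{\bar r\ge1/8\}$, the last expectation is therefore at most $C\tau^{3/2}$ in absolute value. On the complementary event it is at most
$$
\|\hat s\|_2\,\mathsf P(\Omega_k)^{1/2}\le C\|\hat s\|_2\,e^{-1/(C\tau)}\le C\|\hat s\|_2\,\tau^{3/2}.
$$
By (17), these terms integrate to $O(\sqrt{\log k}/k)$. Using (16),
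$$
b_k=-\frac1k\int_0^{\log k}p(y)\,\mathsf E[r^2s]\,dy+O\Big(\frac{\sqrt{\log k}}k\Big)\sim\frac{c\log k}k .\qquad∎
$$

## References

Balke, N., Bonhomme, S. and Lamadon, T. (2026). Indirect variational inference: Applications to earnings dynamics. arXiv:2607.15168.

Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *International Conference on Learning Representations*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28, 1099–1135.

Chérief-Abdellatif, B.-E., Douc, R., Doucet, A. and Marival, H. (2025). On the asymptotics of importance weighted variational inference. arXiv:2501.08477.

Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference. arXiv:2410.12035.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2026). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. *Annals of Statistics*; arXiv:2411.09514.

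Gallant, A. R. and Long, J. R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. *Biometrika*, 84, 125–141.

Gallant, A. R. and Tauchen, G. (1996). Which moments to match? *Econometric Theory*, 12, 657–681.

Kristensen, D. and Salanié, B. (2017). Higher-order properties of approximate estimators. *Journal of Econometrics*, 198, 189–208.

Lee, L.-F. (1995). Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory*, 11, 437–483.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57, 995–1026.

Mnih, A. and Rezende, D. J. (2016). Variational inference for Monte Carlo objectives. *International Conference on Machine Learning*.

Nowozin, S. (2018). Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. *International Conference on Learning Representations*.

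Rainforth, T., Kosiorek, A., Le, T. A., Maddison, C., Igl, M., Wood, F. and Teh, Y. W. (2018). Tighter variational bounds are not necessarily better. *International Conference on Machine Learning*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Westling, T. and McCormick, T. H. (2019). Beyond prediction: A framework for inference with variational approximations in mixture models. *Journal of Computational and Graphical Statistics*, 28, 778–789.
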